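# Orthogonal Projection and the Stochastic Optimality of Total Least Squares under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A_0x=b_0$ be a fixed consistent system of $m>n$ equations in $n$ unknowns, of rank $k\ge1$, whose elements are observed with independent Gaussian errors of equal variance. A procedure replaces the observed system $Ax=b$ by one of rank $d$, where $k\le d\le n$. Its error is the angle whose cosine is the product of the cosines of the principal angles between the computed and the true row space. For $k=n$ this is the angle between $(x,-1)$ and $(x_0,-1)$.

We show that the nearest system (total least squares) has the stochastically smallest error among all nonrandomized unitarily equivariant procedures, for real or complex data and at every noise level. For complex data, and for real data with $d=n$, we prove more. On the average over all systems with given singular values, *every* procedure is stochastically improved, or left unchanged, by following it with one orthogonal projection. In these cases total least squares is admissible and minimax among all procedures at every error threshold. For $d=n$, in the same averaged sense, the solutions $(A^HA-\lambda I)^{-1}A^Hb$ improve monotonically from Tikhonov regularization through least squares to total least squares.

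## 1. INTRODUCTION

### 1.1. Nearby and Nearest Consistent Systems

An inconsistent system $Ax=b$ is usually solved by passing to a nearby consistent one. Ordinary least squares and its pivoted variants obtain that system by projecting the columns of $(A\mid b)$ orthogonally on a subspace. Total least squares [12] takes the nearest system of the desired rank, which requires a singular value computation.

Van der Sluis and Veltkamp [18] asked whether the extra work pays. They showed that for data errors of size $\varepsilon$, all nearby systems of the correct rank obtained by projection have minimum length solutions that agree up to $O(\varepsilon^2)$. This bounds the difference between the procedures for small errors. It does not say which procedure is better, nor what happens for larger errors. Nor does it exclude that some other procedure is better than all of them.

### 1.2. Random Errors in $A$ and $b$

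These questions become precise when the errors are random. Put $N=n+1$ and

$$C=(A\mid b)=C_0+\delta C,\qquad C_0=(A_0\mid b_0).\tag{1.1}$$

Here $C_0$ is a fixed $m\times N$ matrix of rank $k$ over $\mathbb F=\mathbb R$ or $\mathbb C$. The error $\delta C$ has a density proportional to $\exp(-\|\delta C\|_F^2/\varepsilon^2)$. Throughout, $1\le k\le d\le n<m$, where $d$ is the rank to be restored. The noise level $\varepsilon>0$ and the nonzero singular values of $C_0$ are arbitrary.

No procedure can be best for every $C_0$, since one that ignores the data may happen to be exact. We therefore use two customary comparisons. The first admits only equivariant procedures and compares them at each $C_0$. The second admits all procedures and averages over the matrices $UC_0V$, with $U$ and $V$ unitary.

### 1.3. Earlier Work

The closest result is due to Anderson, Stein and Zaman [1]. For a mean matrix of rank one and the loss $\sin^2\theta$, they proved that the leading principal component is best invariant and admissible. Chamberlain [8] gave a related decision-theoretic treatment of an instrumental variables model with one unknown.

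For higher rank, Besson, Dobigeon and Tourneret [4] showed that the principal subspace minimizes the mean square distance when the posterior is a Bingham distribution. Li, Cohen and Puzis [15] ranked the expected risks of individual singular vectors for a random isotropic signal, and noted that their argument does not cover unequal signal eigenvalues. For a fixed $C_0$ of general rank there are large sample results [11] and bounds that are optimal up to constant factors [6]. We know of no published exact optimality theorem in that setting.

### 1.4. The Purpose of This Paper

We compare the entire distributions of the angular error defined in Sec. 3.1.

1. For complex data, or real data with $d=n$, an orthogonal projection improves the averaged error distribution of any procedure that it changes (Theorem 5.1).
2. For both fields and all $k\le d\le n$, the nearest system has the stochastically smallest error among nonrandomized equivariant procedures, at every $C_0$ (Theorem 5.2).
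3. In the cases of item 1 it is admissible and minimax among all procedures at every threshold. For real data with $d<n$ we prove admissibility and minimaxity only for the loss $\sin^2\theta$ (Theorem 5.3).
4. For $d=n$ and both fields, the averaged error distributions of Tikhonov regularization, least squares and total least squares are ordered, as are those of all intermediate shifts (Theorem 5.5).

The proofs expand the likelihood in zonal polynomials and establish monotonicity for each term separately.

## 2. INTUITIVE APPROACH FOR THE CASE $n=1$

Let $\mathbb F=\mathbb R$ and $n=1$, so that the true row space is a line in the plane. Let $w_1>w_2$ be the eigenvalues of $W=C^TC$, and describe a line by its angle $\psi$ with the leading eigenvector.

Suppose that all orientations of $C_0$ are equally likely. Given $C$, the true line then has a density that increases with $w_1\cos^2\psi+w_2\sin^2\psi$. This density is symmetric and unimodal about $\psi=0$. An arc of prescribed length therefore gains probability as its center moves towards $0$.

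The nearest system corresponds to $\psi=0$. A projection step multiplies a direction vector by $W$, and hence multiplies $\tan\psi$ by $w_2/w_1<1$. So projection helps, and the nearest system is best.

For general $k$, the density of a candidate subspace depends on all $k$ Ritz values of $W$ on it. Its level sets are no longer balls, and this argument does not apply. In Sec. 4 we rewrite the probability of a ball as a sum over partitions with monotone coefficients. The effect of a projection on that sum can be determined.

## 3. SOME DEFINITIONS AND PROPERTIES

### 3.1. Procedures and Their Errors

Put $\beta=1$ for $\mathbb F=\mathbb R$ and $\beta=2$ for $\mathbb F=\mathbb C$. By $U(p)$ we denote the orthogonal or unitary group, as appropriate. Integrals over such groups, and over sets of subspaces, use the invariant probability measure. We write $P_S$ for the orthogonal projector on $S$, and $M|S$ for the compression of $M$ to $S$.

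A *procedure* is a measurable map that assigns to $C$ a $d$-dimensional subspace $T=T(C)$ of $\mathbb F^N$. This is the row space $\operatorname{span}((\tilde A\mid\tilde b)^H)$ of the restored system, whose solutions are the $x$ with $\binom{x}{-1}\perp T$. A procedure is *equivariant* if $T(UCV)=V^HT(C)$ for all $U\in U(m)$ and $V\in U(N)$.

For subspaces $S,T$ of dimensions $k,d$, with principal angles $\theta_1,\dots,\theta_k$, define

$$\gamma(S,T)=\det(P_T|S)=\prod_{i=1}^k\cos^2\theta_i,\qquad \theta(S,T)=\arccos\sqrt{\gamma(S,T)}.$$

The *error* of a procedure is $\theta=\theta(S_0,T(C))$, where $S_0=\operatorname{span}(C_0^H)$. If $d=n$ and the restored system has the solution $x$, this is the angle between $\binom{x}{-1}$ and $\ker C_0$. For $0<\alpha<\pi/2$ put

$$p_\alpha(T)=\iint \operatorname{Prob}_{UC_0V}\{\theta\le\alpha\}\,dU\,dV,\tag{3.1}$$

where the subscript denotes the true matrix. For an equivariant procedure the integrand is constant.

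Almost surely $W:=C^HC$ has eigenvalues $w_1>\dots>w_N>0$. Let $v_1,\dots,v_N$ be corresponding orthonormal eigenvectors. The nearest matrix of rank $d$ has the row space

$$\hat T=\operatorname{span}(v_1,\dots,v_d).$$

It is almost surely a consistent system, since the law of $\hat T$ is absolutely continuous.

Given any $T$, we may project the columns of $C$ on the subspace $CT$. The resulting matrix $P_{CT}C$ has the row space

$$T^+=WT.\tag{3.2}$$

We call $T\mapsto T^+$ the *projection step*. Applied to $T=\operatorname{span}(e_1,\dots,e_n)$, it gives ordinary least squares. Applied to the coordinate subspace of $d$ pivot columns, it gives the procedure of [18, Example 4.4].

### 3.2. Zonal Polynomials

For a partition $\kappa$, let $Z_\kappa(M)$ be the real or complex zonal polynomial. It is a symmetric polynomial in the eigenvalues of $M$, unaffected by additional zero eigenvalues, and $Z_{(1)}(M)=\operatorname{tr}M$. For positive semidefinite $M$ it is positive if $\kappa$ has at most $\operatorname{rank}M$ parts, and zero otherwise. For the next three properties see [9, 14], and for the fourth see [17].

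**PROPERTY 3.1.** For $p\times p$ matrices $M$,
$$\int_{U(p)}e^{2\operatorname{Re}\operatorname{tr}MU}\,dU=\sum_\kappa t_{p,\kappa}Z_\kappa(MM^H),\qquad t_{p,\kappa}>0,$$
where $\kappa$ runs over the partitions with at most $p$ parts.

**PROPERTY 3.2.** For such $\kappa$ and Hermitian $X,Y$,
$$\int_{U(p)}Z_\kappa(XUYU^H)\,dU=Z_\kappa(X)Z_\kappa(Y)/Z_\kappa(I_p).$$

**PROPERTY 3.3.** Let $G$ be $p\times k$, $p\ge k$, with density proportional to $e^{-\|G\|_F^2}$. For $\nu$ with at most $k$ parts and $r=0,1,\dots$,
$$\mathbb E\big[\det(G^HG)^rZ_\nu(G^HG)\big]=a_p(\nu,r)\,\mathbb E Z_\nu(G^HG),$$
where, with $(x)_r=x(x+1)\cdots(x+r-1)$,
$$a_p(\nu,r)=\prod_{l=1}^k\big(\nu_l+\tfrac\beta2(p-l+1)\big)_r .$$

**PROPERTY 3.4.** On $k\times k$ matrices and for $\lambda\ge0$, the polynomial $Z_\kappa(M+\lambda I)$ is a linear combination of the $Z_\mu(M)$, $\mu\subset\kappa$, with nonnegative coefficients.

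### 3.3. Representations

Let $(\pi,\mathcal V)$ be the irreducible polynomial representation of $GL_N(\mathbb F)$ whose *type* (highest weight) is the partition $\rho$. It extends to singular matrices, and we use an inner product for which $\pi(g^H)=\pi(g)^*$. Its derivative is denoted by $\dot\pi$. For a subspace $S$, the group $GL(S)$ acts as the identity on $S^\perp$. By $\mu+\delta_l$ we mean $\mu$ with its $l$th part increased by one.

The following two properties are standard; see [13] and [16, Chapter VII].

**PROPERTY 3.5.** The restriction of $\pi$ to $GL(S)$ contains only types $\mu\subset\rho$. The operator $\pi(P_S)$ vanishes if $\rho$ has more than $\dim S$ parts. Otherwise it projects orthogonally on an irreducible $GL(S)$-module of type $\rho$. The tensor product of type $\mu$ with the defining representation contains only types $\mu+\delta_l$.

**PROPERTY 3.6.** If $\mathbb F=\mathbb C$, then $Z_\rho(M)$ is a positive multiple of $\operatorname{tr}\pi(M)$. If $\mathbb F=\mathbb R$, a nonzero vector $\Omega$ fixed by the orthogonal group exists exactly when $\rho=2\kappa$ for a partition $\kappa$. It is unique up to a factor, and $Z_\kappa(gg^T)$ is a positive multiple of $\langle\Omega,\pi(g)\Omega\rangle$.

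To treat both fields together, we attach the following objects to a partition $\kappa$.

- For $\mathbb F=\mathbb C$, take $\rho=\kappa$, $\Phi_\kappa(M)=\pi(M)$ and $g\cdot X=\pi(g)X\pi(g)^*$. Operators carry the trace inner product.
- For $\mathbb F=\mathbb R$, take $\rho=2\kappa$, $\Phi_\kappa(gg^T)=\pi(g)\Omega$ and $g\cdot X=\pi(g)X$.

In either case, for positive semidefinite $M,W$,

$$\Phi_\kappa(gMg^H)=g\cdot\Phi_\kappa(M),\qquad Z_\kappa(WM)=\text{const}\cdot\langle\Phi_\kappa(W),\Phi_\kappa(M)\rangle,\tag{3.3}$$

with a positive constant. The elements fixed by $U(N)$ are the multiples of $\Phi_\kappa(I)$. Hence, for any measure $\mathsf m$ with finite moments that is invariant under unitary conjugation,

$$\int\Phi_\kappa(M)\,d\mathsf m=\frac{\int Z_\kappa(M)\,d\mathsf m}{Z_\kappa(I)}\,\Phi_\kappa(I).\tag{3.4}$$

These definitions and formulae apply in every dimension.

A *pattern* is an integer array $\Lambda=(\Lambda_{il})_{1\le l\le i\le N}$ with row $N$ equal to $\rho$ and with $\Lambda_{i+1,l}\ge\Lambda_{il}\ge\Lambda_{i+1,l+1}$. Adding $\delta_{il}$ increases the entry $\Lambda_{il}$ by one. The $E_{ij}$ are the matrix units.

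**PROPERTY 3.7** (Gelfand and Tsetlin [10], with the signs of [3]). The space $\mathcal V$ has an orthonormal basis $(\xi_\Lambda)$ indexed by the patterns. The vector $\xi_\Lambda$ lies in the $GL_i$-isotypic component whose type is row $i$ of $\Lambda$. Diagonal matrices act diagonally, and
$$\dot\pi(E_{i,i+1})\xi_\Lambda=\sum_l q_{il}(\Lambda)\,\xi_{\Lambda+\delta_{il}},\qquad q_{il}(\Lambda)>0,$$
where the sum is over those $l$ for which $\Lambda+\delta_{il}$ is a pattern. The operator $\dot\pi(E_{i+1,i})$ is the adjoint.

### 3.4. Totally Nonnegative Matrices

A real matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Products and limits of TN matrices are TN. We use two classical facts; see [2].

**PROPERTY 3.8.** A nonsingular TN matrix is a product of positive diagonal matrices and matrices $I+sE_{i,i\pm1}$ with $s\ge0$. The Cholesky factor of a positive definite TN matrix is TN.

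**PROPERTY 3.9.** Let $K$ be real symmetric and tridiagonal, with nonnegative off-diagonal elements. Then $e^K$ is TN. If $K$ is positive definite, then $K$ is TN. If $K$ is negative definite, then $(-K)^{-1}$ is TN.

## 4. MONOTONICITY OF ZONAL AVERAGES

### 4.1. Reduction to a Single Polynomial

Fix a nondecreasing function $\varphi:[0,1]\to[0,1]$. From now on $\kappa$ has at most $k$ parts. Define

$$F_\kappa(W,T)=\int\varphi(\gamma(S,T))\,Z_\kappa(W|S)\,dS,\tag{4.1}$$

where $S$ runs over the $k$-dimensional subspaces of $\mathbb F^N$.

**LEMMA 4.1.** *There are numbers $\omega_\kappa>0$, independent of $\varphi$ and of the procedure $T$, such that*

$$\iint\mathbb E_{UC_0V}\,\varphi(\cos^2\theta)\,dU\,dV=\int e^{-\|C\|_F^2/\varepsilon^2}\sum_\kappa\omega_\kappa F_\kappa(C^HC,T(C))\,dC.\tag{4.2}$$

*Proof.* When the true matrix is $UC_0V$, the true row space is $S=V^HS_0$. The density of $C$ is a constant times
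$$e^{-\|C\|_F^2/\varepsilon^2}\exp\big(2\varepsilon^{-2}\operatorname{Re}\operatorname{tr}(C_0VC^HU)\big).$$
By Property 3.1, integration over $U$ turns the second factor into a series in $Z_\kappa(W_0VWV^H)$ with positive coefficients, where $W_0=C_0^HC_0$. Partitions with more than $k$ parts contribute zero.

Now replace $V$ by $V_1V$, where $V_1$ is unitary on $S_0$ and the identity on $S_0^\perp$. This leaves $S$ unchanged. By Property 3.2, the average of $Z_\kappa(W_0VWV^H)$ over $V_1$ is
$$Z_\kappa(W_0|S_0)\,Z_\kappa(W|S)/Z_\kappa(I_k),$$
and $Z_\kappa(W_0|S_0)>0$. Finally, $S$ is uniformly distributed when $V$ is. All terms are nonnegative, so the order of summation and integration is immaterial. ■

When $\varphi$ is the indicator function of $[\cos^2\alpha,1]$, the left side of (4.2) is $p_\alpha(T)$.

### 4.2. Products of Beta Variables

Fix $\kappa$ and write $\Phi=\Phi_\kappa$. For $\nu\subset\kappa$, let $\Pi_\nu$ be the orthogonal projector on the $GL(T)$-isotypic component of $\mathcal V$ of type $\nu$ in the complex case, and of type $2\nu$ in the real case. Put

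$$c(\nu)=\mathbb E\,\varphi(B_1\cdots B_k),\qquad Q=\sum_{\nu\subset\kappa}c(\nu)\Pi_\nu,$$

where the $B_l$ are independent and

$$B_l\sim\operatorname{Beta}\big(\nu_l+\tfrac\beta2(d-l+1),\ \kappa_l-\nu_l+\tfrac\beta2(N-d)\big).\tag{4.3}$$

Increasing $\nu_l$ by one multiplies the density of $B_l$ by a multiple of the increasing function $x/(1-x)$. Thus $B_l$ increases stochastically, and

$$c(\nu+\delta_l)\ge c(\nu)\qquad\text{whenever }\nu+\delta_l\subset\kappa.\tag{4.4}$$

The proof of the next lemma uses determinant moments, as does the noncentral theory of Wilks' statistic [9].

**LEMMA 4.2.** *There is a constant $z_\kappa>0$, independent of $W$ and $T$, such that*
$$F_\kappa(W,T)=z_\kappa\langle\Phi(W),Q\Phi(I)\rangle.\tag{4.5}$$

*Proof.* Take $T=\operatorname{span}(e_1,\dots,e_d)$. Let $G$ be an $N\times k$ Gaussian matrix as in Property 3.3. Let $G_1$ consist of its first $d$ rows and $G_2$ of the others. Then $S=\operatorname{span}(G)$ is uniformly distributed, and
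$$\gamma(S,T)=\det(G_1^HG_1)/\det(G^HG).$$
We evaluate $Y_r=\mathbb E[\det(G_1^HG_1)^r\,\Phi(GG^H)]$ in two ways.

First condition on $S$. The matrix $GG^H|S$ has a unitarily invariant law, and its eigenvalues, those of $G^HG$, are independent of $S$. By Property 3.5 we may apply (3.4) within $S$. With Property 3.3 this gives

$$Y_r=z'\,a_N(\kappa,r)\int\gamma(S,T)^r\,\Phi(P_S)\,dS,\tag{4.6}$$

where $z'>0$ does not depend on $r$.

Next put $f(G_1)=\mathbb E[\Phi(GG^H)\mid G_1]$, a polynomial in $G_1$ and its conjugate. Let $J$ be the $d\times k$ matrix $\binom{I_k}{0}$. By (3.3),
$$f(G_1)=g\cdot f(J),\qquad g=\operatorname{diag}\big((G_1\mid0),\,I_{N-d}\big).$$
In particular, $f(J)$ is fixed by $\operatorname{diag}(JJ^H,I)$. It is also fixed by $\operatorname{diag}(u,I_{N-k})$ for $u\in U(k)$. Indeed, that matrix sends $f(J)$ to $f(Ju)$, and $f(Ju)=f(J)$ because $G_2u^H$ has the same law as $G_2$.

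Decompose $\mathcal V=\bigoplus_\mu\mathcal V_\mu\otimes\mathcal M_\mu$ under $GL(T)$, with multiplicity spaces $\mathcal M_\mu$. By Property 3.5, $JJ^H$ projects each $\mathcal V_\mu$ on an irreducible $GL_k$-module of the same type. We apply Schur's lemma in the complex case and Property 3.6 in the real case. The two invariances of $f(J)$ then give
$$f(J)=\sum_{\nu\subset\kappa}\Phi_\nu(JJ^H)\otimes X_\nu,\qquad\text{hence}\qquad f(G_1)=\sum_{\nu\subset\kappa}\Phi_\nu(G_1G_1^H)\otimes X_\nu.$$
Here $\Phi_\nu$ refers to dimension $d$, and $X_\nu$ is an operator on $\mathcal M_\nu$ or a vector in $\mathcal M_{2\nu}$, respectively.

By (3.4) and Property 3.3, the $\nu$th term of $Y_r$ is $a_d(\nu,r)$ times the $\nu$th term of $Y_0$. Also $Y_0=z''\Phi(I)$ with $z''>0$, again by (3.4). Comparison with (4.6) yields

$$\int\gamma(S,T)^r\,\Phi(P_S)\,dS=\frac{z''}{z'}\sum_{\nu\subset\kappa}\frac{a_d(\nu,r)}{a_N(\kappa,r)}\,\Pi_\nu\Phi(I).$$

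The quotient in the sum is $\mathbb E(B_1\cdots B_k)^r$. Finite vector-valued measures on $[0,1]$ are determined by their moments. Therefore
$$\int\varphi(\gamma(S,T))\,\Phi(P_S)\,dS=\frac{z''}{z'}\,Q\Phi(I).$$
Taking the inner product with $\Phi(W)$ proves (4.5). ■

**REMARK 4.3.** For $\kappa=(1)$ the lemma says that $F_{(1)}(W,T)$ is a positive multiple of
$$c(0)\operatorname{tr}W+(c(1)-c(0))\operatorname{tr}(WP_T).$$
We have $c(1)>c(0)$ if $\varphi$ is the indicator of $[\cos^2\alpha,1]$ with $0<\alpha<\pi/2$, or if $\varphi(\gamma)=\gamma$. This term will supply all our strict inequalities.

### 4.3. Two Positivity Lemmas

Replacing $T$ by $uT$, with $u$ unitary, replaces $Q\Phi(I)$ by $u\cdot(Q\Phi(I))$. So $F_\kappa$ is smooth in $T$. For skew-Hermitian $L$, the derivative of $F_\kappa(W,e^{sL}T)$ at $s=0$ is

$$z_\kappa\operatorname{tr}\big(\pi(W)\,[\dot\pi(L),Q]\big)\quad(\mathbb F=\mathbb C),\qquad z_\kappa\langle\Phi(W),\dot\pi(L)Q\Omega\rangle\quad(\mathbb F=\mathbb R).\tag{4.7}$$

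For Hermitian $K$ put
$$K_{12}=P_TK(I-P_T),\qquad L_K=K_{12}^H-K_{12}.$$
The curves $e^{sK}T$ and $e^{sL_K}T$ have the same velocity at $s=0$.

**LEMMA 4.4.** *Let $\mathbb F=\mathbb C$ and $W=e^K$ with $K$ Hermitian. Then the derivative (4.7) is nonnegative for $L=L_K$.*

*Proof.* The operator $Q$ is a nonnegative combination of projectors of the form $\Pi=\sum_{c(\nu)\ge y}\Pi_\nu$. It suffices to treat one of these in place of $Q$.

Put $R=\dot\pi(K_{12})$. The map $X\otimes v\mapsto\dot\pi(X)v$ from $\operatorname{Hom}(T^\perp,T)\otimes\mathcal V$ to $\mathcal V$ commutes with $GL(T)$. Moreover, $\operatorname{Hom}(T^\perp,T)$ is a sum of copies of the defining representation. By Property 3.5, $R$ maps type $\nu$ into the sum of the types $\nu+\delta_l$. Hence (4.4) gives
$$(I-\Pi)R\,\Pi=0.$$
It follows that
$$D:=[\dot\pi(L_K),\Pi]=[R^*-R,\Pi]=\Pi R(I-\Pi)+(I-\Pi)R^*\Pi.$$

Now $\dot\pi(K)$ is the sum of $R+R^*$ and the image of the block diagonal part of $K$, and that image commutes with $\Pi$. Thus $\dot\pi(K)=D_0+D$, where $D_0$ is Hermitian and commutes with $\Pi$.

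The function $h(s)=\operatorname{tr}\exp(D_0+sD)$ is convex, by the convexity of the trace exponential on Hermitian matrices [7]. It is also even, because conjugation with the unitary operator $2\Pi-I$ fixes $D_0$ and changes the sign of $D$. Therefore
$$\operatorname{tr}(\pi(W)D)=h'(1)\ge0.\qquad■$$

In the real case (4.7) is a matrix coefficient rather than a trace, and this convexity argument is not available. We use total nonnegativity instead. Its connection with flows of the form $e^{sK}T$ is well known; see, e.g., [5].

**LEMMA 4.5.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$. Suppose that in some orthonormal basis $T=\operatorname{span}(e_1,\dots,e_d)$ and $W$ is positive definite and TN. Then the derivative (4.7) is nonnegative for $L=E_{d+1,d}-E_{d,d+1}$.*

*Proof.* We use the corresponding basis $(\xi_\Lambda)$. We have $\pi(I+sE_{i,i\pm1})=\exp(s\dot\pi(E_{i,i\pm1}))$. So Properties 3.7 and 3.8 show that $\pi(g)$ has nonnegative elements for every nonsingular TN matrix $g$.

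In the complex case, the nonzero elements of the symmetric matrix $[\dot\pi(L),Q]$ are among the numbers $q_{dl}(\Lambda)(c(\nu+\delta_l)-c(\nu))$, where $\nu$ is row $d$ of $\Lambda$. They are nonnegative by (4.4), and the assertion follows.

Now let $\mathbb F=\mathbb R$ and write $\Omega=\sum\Omega_\Lambda\xi_\Lambda$. For each $i$, every $GL_i$-isotypic component of $\Omega$ is fixed by the orthogonal group of order $i$. By Property 3.6, $\Omega_\Lambda=0$ unless all entries of $\Lambda$ are even.

Suppose that $\Lambda$ and $\Lambda+2\delta_{il}$ are even patterns. Taking the coefficient of $\xi_{\Lambda+\delta_{il}}$ in $\dot\pi(E_{i,i+1}-E_{i+1,i})\Omega=0$ gives

$$q_{il}(\Lambda)\,\Omega_\Lambda=q_{il}(\Lambda+\delta_{il})\,\Omega_{\Lambda+2\delta_{il}}.\tag{4.8}$$

Every even pattern is connected by such steps to the pattern with $\Lambda_{il}=\rho_l$ throughout. To see this, choose the least $l$ for which some $\Lambda_{il}<\rho_l$, and then the largest such $i$. That entry can be increased by $2$. Consequently all $\Omega_\Lambda$ with $\Lambda$ even have the same sign, which we take to be positive.

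Write $W=gg^T$ with $g$ TN. Then $\Phi(W)=\pi(g)\Omega$ has nonnegative coordinates.

The vector $\dot\pi(L)Q\Omega$ is supported on patterns with exactly one odd entry, situated in row $d$. The bounds on that entry are even. Such a pattern therefore has the form $\Lambda+\delta_{dl}$, where both $\Lambda$ and $\Lambda+2\delta_{dl}$ are even patterns. Let $2\nu$ be row $d$ of $\Lambda$. The coordinate in question is
$$q_{dl}(\Lambda+\delta_{dl})\,c(\nu+\delta_l)\,\Omega_{\Lambda+2\delta_{dl}}-q_{dl}(\Lambda)\,c(\nu)\,\Omega_\Lambda .$$
By (4.8) it equals $q_{dl}(\Lambda)\Omega_\Lambda(c(\nu+\delta_l)-c(\nu))\ge0$. Thus both vectors in (4.7) have nonnegative coordinates. ■

### 4.4. The Monotonicity Theorem

**THEOREM 4.6.** *Let $W$ be positive definite with distinct eigenvalues, and let $\hat T$ be its leading eigenspace of dimension $d$.*

*(a) If $\mathbb F=\mathbb C$ or $d=n$, then for every $T$ the function $s\mapsto F_\kappa(W,W^sT)$ is nondecreasing, and $F_\kappa(W,T)\le F_\kappa(W,\hat T)$.*

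*(b) For either field and any $d$, we have $F_\kappa(W,T)\le F_\kappa(W,\hat T)$ if $T$ is spanned by eigenvectors of $W$.*

*(c) For either field and any $d$, this inequality holds for every $T$ if $\varphi(\gamma)=\gamma$.*

*Proof.* (a) Put $K=\log W$. Since $T$ is arbitrary, we need only consider the derivative at $s=0$. For $\mathbb F=\mathbb C$, Lemma 4.4 applies.

For $d=n$, choose $e_N\perp T$. By Householder reduction, complete it to an orthonormal basis in which $K$ is tridiagonal with nonnegative off-diagonal elements. Then $W$ is TN by Property 3.9, and $L_K$ is a nonnegative multiple of $E_{N,n}-E_{n,N}$. So Lemma 4.5 applies.

If $T\cap\hat T^\perp=\{0\}$, then $W^sT\to\hat T$ as $s\to\infty$, which gives the inequality. Such $T$ are dense, and the general case follows by continuity.

(b) If $T\ne\hat T$, there are $i<j$ with $v_i\perp T$ and $v_j\in T$. For $0\le s\le\pi/2$ put
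$$e_d=v_j\cos s+v_i\sin s,\qquad e_{d+1}=-v_j\sin s+v_i\cos s.$$
Take the other eigenvectors in $T$ as $e_1,\dots,e_{d-1}$, and the remaining ones as $e_{d+2},\dots,e_N$. In this basis the only off-diagonal elements of $W$ are
$$W_{d,d+1}=W_{d+1,d}=(w_i-w_j)\sin s\cos s\ge0.$$
So $W$ is TN. By Lemma 4.5, $F_\kappa$ does not decrease along this rotation, which exchanges $v_j$ for $v_i$. Finitely many exchanges lead to $\hat T$.

(c) Work in the eigenbasis of $W$ and write $P=P_T$. Let $(y_\sigma)_{|\sigma|=k}$ be the unit Plücker vector of $S$. By the Cauchy–Binet formula,
$$\gamma(S,T)=\sum_{\sigma,\sigma'}\bar y_\sigma y_{\sigma'}\det P_{\sigma\sigma'}.$$
The weight $Z_\kappa(W|S)$ is invariant under sign changes of the coordinates, so the terms with $\sigma\ne\sigma'$ integrate to zero. Hence $F_\kappa(W,T)=\sum_\sigma f_\sigma\det P_{\sigma\sigma}$, with $f_\sigma$ independent of $T$.

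For $X=\operatorname{diag}(x_1,\dots,x_N)$, the Cauchy–Binet formula also gives
$$\det(I+XP)=\sum_{|\tau|=d}\det P_{\tau\tau}\prod_{j\in\tau}(1+x_j).$$
Comparing coefficients, we find $\sum_\tau\det P_{\tau\tau}=1$ and $\det P_{\sigma\sigma}=\sum_{\tau\supset\sigma}\det P_{\tau\tau}$. Therefore
$$F_\kappa(W,T)=\sum_{|\tau|=d}\det P_{\tau\tau}\;F_\kappa\big(W,\operatorname{span}(v_j:j\in\tau)\big).$$
This is a convex combination, and (b) applies. ■

## 5. COMPARISON OF PROCEDURES

Throughout this section the model is that of Sec. 1.2, and $0<\alpha<\pi/2$. Unless stated otherwise, $\varphi$ is the indicator of $[\cos^2\alpha,1]$.

### 5.1. The Effect of a Projection

**THEOREM 5.1.** *Let $\mathbb F=\mathbb C$, or let $\mathbb F=\mathbb R$ and $d=n$. Let $T$ be any procedure, and let $T^+$ be obtained from it by the projection step (3.2). Then*
$$p_\alpha(T^+)\ge p_\alpha(T).$$
*The inequality is strict unless $T^+=T$ almost everywhere.*

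*Proof.* By Theorem 4.6(a), no term of (4.2) decreases when $T$ is replaced by $WT$.

For strictness, let $K=h(W)$ with $h$ strictly increasing on the spectrum of $W$. Along $e^{sK}T$ the projector $P$ has the derivative $(I-P)KP+PK(I-P)$. In the eigenbasis of $W$ this gives

$$\frac{d}{ds}\operatorname{tr}(WP)=\sum_{i,j}|P_{ij}|^2(w_i-w_j)\big(h(w_i)-h(w_j)\big).\tag{5.1}$$

This is positive unless $P$ commutes with $W$. Take $h=\log$. By Remark 4.3, the term $\kappa=(1)$ increases strictly wherever $WT\ne T$. ■

### 5.2. Optimality of the Nearest System

**THEOREM 5.2.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and $k\le d\le n$. For every equivariant procedure $T$ and every $C_0$ of rank $k$,*
$$\operatorname{Prob}_{C_0}\{\theta(S_0,\hat T)\le\alpha\}\ \ge\ \operatorname{Prob}_{C_0}\{\theta(S_0,T)\le\alpha\}.$$
*The inequality is strict unless $T=\hat T$ almost everywhere.*

*Proof.* Let $u_i$ be the left singular vector of $C$ belonging to $v_i$. Then
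$$C=(I-2u_iu_i^H)\,C\,(I-2v_iv_i^H).$$
By equivariance, $T(C)$ is invariant under each reflection $I-2v_iv_i^H$. So it is spanned by eigenvectors of $W$.

The two probabilities are $p_\alpha(\hat T)$ and $p_\alpha(T)$, and the inequality follows from (4.2) and Theorem 4.6(b). Strictness follows from Remark 4.3, since $\hat T$ is the unique maximizer of $\operatorname{tr}(WP_T)$. ■

**THEOREM 5.3.** *Let $T$ be any procedure that differs from $\hat T$ on a set of positive measure.*

*(a) If $\mathbb F=\mathbb C$ or $d=n$, then $p_\alpha(T)<p_\alpha(\hat T)$.*

*(b) For either field and any $d$,*
$$\iint\mathbb E_{UC_0V}\sin^2\theta(V^HS_0,T)\,dU\,dV>\mathbb E_{C_0}\sin^2\theta(S_0,\hat T).$$

*Proof.* For (a), combine (4.2) with Theorem 4.6(a). For (b), take $\varphi(\gamma)=\gamma$ and use Theorem 4.6(c). In both cases Remark 4.3 gives strictness. ■

**COROLLARY 5.4.** *Let $\mathcal C$ be the set of all consistent systems of rank $k$ whose vector of singular values lies in a prescribed set, and suppose that $\mathcal C$ is not empty. Among all procedures, $\hat T$ is admissible and minimax on $\mathcal C$ for the risk $\mathbb E\sin^2\theta$. If $\mathbb F=\mathbb C$ or $d=n$, it is also admissible and minimax for each of the risks $\operatorname{Prob}\{\theta>\alpha\}$.*

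*Proof.* For $C_0\in\mathcal C$, almost all $UC_0V$ are consistent and hence belong to $\mathcal C$. The risk of $\hat T$ is the same at all of them. By Theorem 5.3, any essentially different procedure has a strictly larger risk at one of them. Both assertions follow. ■

### 5.3. From Regularization to Total Least Squares

Let $d=n$, and for $\lambda\le w_N$ put
$$x_\lambda=(A^HA-\lambda I)^{-1}A^Hb,\qquad T_\lambda=\binom{x_\lambda}{-1}^{\!\perp}.$$
Almost surely $v_N$ has a nonzero last component, and then $A^HA-\lambda I$ is positive definite for all these $\lambda$. Negative $\lambda$ gives Tikhonov regularization, $\lambda=0$ gives least squares, and $\lambda=w_N$ gives total least squares [12].

**THEOREM 5.5.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$, and $d=n$. Let $\lambda_1\le\lambda_2\le w_N$ be measurable functions of $C$. Then*
$$p_\alpha(T_{\lambda_1})\le p_\alpha(T_{\lambda_2}).$$
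*The inequality is strict unless $\lambda_1=\lambda_2$ almost everywhere.*

*Proof.* Fix $C$. We show that $F_\kappa(W,T_\lambda)$ is nondecreasing in $\lambda$. By continuity we may assume $\lambda<w_N$.

The vector $(W-\lambda I)\binom{x_\lambda}{-1}$ is a multiple of the last coordinate vector. So $T_\lambda$ is the image under $W-\lambda I$ of a fixed coordinate hyperplane. Its velocity with respect to $\lambda$ is therefore that of $e^{sK}T_\lambda$ at $s=0$, where
$$K=-(W-\lambda I)^{-1}.$$
Choose an orthonormal basis, with last vector orthogonal to $T_\lambda$, in which $K$ is real and tridiagonal with nonnegative off-diagonal elements. Then $L_K$ is a nonnegative multiple of $E_{N,n}-E_{n,N}$. By Property 3.9, $W-\lambda I=(-K)^{-1}$ is TN.

If $\lambda\ge0$, Property 3.4 expresses $F_\kappa(W,\cdot)$ as a nonnegative combination of the functions $F_\mu(W-\lambda I,\cdot)$. Lemma 4.5 applies to each of these.

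If $\lambda<0$, the matrix $I-\lambda K=W(W-\lambda I)^{-1}$ is positive definite and tridiagonal, with nonnegative off-diagonal elements. Hence $W=(-K)^{-1}(I-\lambda K)$ is TN, and Lemma 4.5 applies directly.

Now (4.2) gives the inequality. For $\lambda<w_N$, the subspace $T_\lambda$ is invariant under $W$ only if the original last coordinate vector is an eigenvector of $W$. This has probability zero. Strictness therefore follows from Remark 4.3 and (5.1), with $h(w)=-1/(w-\lambda)$. ■

**REMARK 5.6.** An inequality that holds for every $\alpha$ gives the corresponding inequality for the expectation of every nonnegative nondecreasing function of $\theta$. The inequalities may also be integrated over $\varepsilon$ and $C_0$. Thus Theorem 5.2 covers a random common noise scale, as in multivariate $t$ errors. It also covers any random $C_0$ of rank $k$ that is independent of the errors.

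**REMARK 5.7.** If the columns have different known error variances, as in [18, Sec. 1.3], the results apply after scaling the columns. The angle is then measured in the scaled coordinates.

**REMARK 5.8.** We have not proved Theorems 5.1 and 5.3(a) for real data with $d<n$. For $1<d<n$ the block $K_{12}$ may have rank greater than one, so that no basis adapted to $T$ makes $K$ tridiagonal. For these ranks our real results are Theorems 5.2 and 5.3(b).
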